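# Optimal Number of Passes for Training Support Vector Machines from Linear Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many passes over the data are needed to train a linear Support Vector Machine (SVM) when a pass may compute many cutting planes, or other linear summaries, at once. With $p$ planes per pass, the randomized complexity is $\Theta((C^2Q^2/(p\varepsilon))^{1/3})$ for regularization constant $C$, data radius $Q$ and precision $\varepsilon$. Our main result allows *arbitrary*, adaptively chosen linear functionals of the $m\times n$ data matrix. For $m\asymp n$ and bounded second moment, every solver needs $\Omega(1/\sqrt\varepsilon)$ passes unless it collects $\Omega(mn\,\varepsilon^{5/2}/\log n)$ numbers. One plane per pass already attains this pass count. The same proof shows that the square root of the condition number is the optimal number of passes for linear systems. To our knowledge, earlier lower bounds for general linear measurements were at most logarithmic. The proof rests on a simulation theorem: on a Gaussian matrix, adaptive linear summaries can be replaced by matrix-vector products with no additional passes, at the price of a small perturbation in spectral norm.

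## 1. Introduction

Linear SVMs are routinely trained on datasets so large that reading them dominates the running time. For examples $(x_i,y_i)\in\mathbb R^n\times\{-1,+1\}$, $i=1,\dots,m$, training means minimizing

$$F(w)=\tfrac12\|w\|^2+\frac Cm\sum_{i=1}^m\max\{0,1-y_i\langle w,x_i\rangle\}.\tag{1}$$

Let $F^*$ be the minimum and $Z$ the matrix with rows $y_ix_i$. We assume known bounds $\|x_i\|\le Q$ and $\|Z\|^2/m\le\sigma^2$, where $\|Z\|$ is the spectral norm. For a target precision $\varepsilon$ we write $\kappa=C^2Q^2/\varepsilon$.

Cutting plane solvers (Joachims, 2006; Teo et al., 2007) reduce each pass to a short linear summary and optimize over the summaries collected so far. The solver OCAS (Franc & Sonnenburg, 2008) makes better use of these summaries through an exact line-search, and distributes their computation over processors. In its largest experiment the speedup levels off near 4.5, which its authors attribute to memory access.

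When memory access is the limit, extra arithmetic within a pass is cheap. One could compute many planes, draw a large subsample, or sketch the data to build a preconditioner. How many passes can this save? Earlier work gives partial answers of two kinds.

**Upper Bounds** The standard cutting plane algorithm takes $\mathcal O(\kappa)$ iterations (Teo et al., 2007). Accelerated methods (Nesterov, 2005) reduce this to $\mathcal O(C\sigma/\sqrt\varepsilon)$ (Saha et al., 2009). Removing the dominant directions of the matrix helps further. Karmarkar et al. (2025) obtain in this way a rate for composite matrix games that corresponds to $\kappa^{1/3}$ here.

**Lower Bounds** Saha et al. (2009) bound the progress of the standard cutting plane algorithm. The parallel lower bounds of Nemirovski (1994) and Bubeck et al. (2019) concern black-box convex functions. For linear algebra, the number of *matrix-vector products* is well understood (Simchowitz et al., 2018; Braverman et al., 2020; Chewi et al., 2023; Liu et al., 2023; Dereziński et al., 2026). General linear measurements are harder to analyze, since conditioning on them destroys rotational invariance. The closest result is due to Kacham and Woodruff (2023). They show that low-rank recovery and related problems need $\Omega(\log n/\log\log n)$ rounds when a round has $n^{2-\Omega(1)}$ measurements.

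In this work we prove a polynomial lower bound for general linear measurements, and it matches the pass count of the accelerated method (Theorem 2, Corollary 1). We also find the optimal number of passes, up to constants, for $p$ planes per pass (Corollary 2). Together these results locate the benefit of wide passes. They can remove the dominant directions of the data. Once the spectrum is flat, no linear summary polynomially smaller than the data helps in the worst case, over a polynomial range of precisions.

Section 2 defines the model and derives upper bounds from known ingredients. Section 3 proves the simulation theorem. Section 4 applies it to SVM training, and Section 5 concludes.

## 2. Cutting Planes and Linear Summaries

Every $\alpha\in[0,1]^m$ gives a cutting plane $\frac1m\langle\alpha,\mathbf 1-Zw\rangle$ below the average loss in (1). Forming it requires $Z^\top\alpha$, and selecting $\alpha$ requires the outputs $Zw$. We call any vector of the form $Z^\top\alpha$ or $Zw$, with arbitrary real $\alpha$ or $w$, a *product*. A *summary* is a number $\langle A,Z\rangle=\operatorname{tr}(A^\top Z)$ for an arbitrary matrix $A$.

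A solver works in *passes*. Before each pass it chooses a batch of products or summaries, depending on earlier answers and on its random seed. It knows the labels, receives exact answers, and has unlimited memory and computation. Its budgets must hold on every input.

An OCAS iteration is two passes with one product each, because the line-search uses stored outputs. The model also contains block Krylov methods, subsampling, and sketched Newton methods (Pilanci & Wainwright, 2017).

The following bounds combine the accelerated scheme of Tseng (2008) with the randomized range finder of Halko et al. (2011).

**Proposition 1** *Let $t,p\ge1$ be integers.*

*(a) With $2t$ passes of one product each, one can find $w$ with $F(w)-F^*\le C^2\sigma^2/(2t^2)$.*

*(b) With $12t$ passes of at most $p$ products each, one can find $w$ with $F(w)-F^*\le36C^2Q^2/(pt^3)$, with probability at least $1/2$.*

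**Proof** Suppose that $Z\Pi$ is known, where $\Pi$ is the orthogonal projector onto a subspace $V$. Put

$$B=\tfrac CmZ(I-\Pi),\qquad \phi(\alpha)=\tfrac Cm\langle\mathbf 1,\alpha\rangle-\tfrac12\big\|\tfrac Cm\Pi Z^\top\alpha\big\|^2,$$

and let $L\ge\|B\|^2$. The SVM dual is $D(\alpha)=\phi(\alpha)-\frac12\|B^\top\alpha\|^2$, and $D\le F^*$ on $[0,1]^m$. For $v\perp V$, the minimax theorem gives

$$\min_{w\in v+V}F(w)=\max_{\alpha\in[0,1]^m}\big[\phi(\alpha)-\langle Bv,\alpha\rangle+\tfrac12\|v\|^2\big].\tag{2}$$

Set $a_j=j(j+1)/2$ and $\alpha_0=\bar\alpha_0=\mathbf 1/2$. For $j=1,\dots,t$ compute

$$\beta_j=\frac{a_{j-1}\bar\alpha_{j-1}+j\alpha_{j-1}}{a_j},\qquad v_j=B^\top\beta_j,\qquad \ell_j(\alpha)=\phi(\alpha)-\langle Bv_j,\alpha\rangle+\tfrac12\|v_j\|^2,$$

$$\alpha_j=\operatorname*{argmax}_{\alpha\in[0,1]^m}\big[j\ell_j(\alpha)-L\|\alpha-\alpha_{j-1}\|^2\big],\qquad \bar\alpha_j=\frac{a_{j-1}\bar\alpha_{j-1}+j\alpha_j}{a_j}.$$

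Each step takes two passes. The function $\ell_j$ is concave and equals $D(\alpha)+\frac12\|B^\top(\alpha-\beta_j)\|^2$. Using this and then the optimality of $\alpha_j$, we get for every feasible $\alpha$

$$\begin{aligned}a_jD(\bar\alpha_j)-a_{j-1}D(\bar\alpha_{j-1})&\ge j\ell_j(\alpha_j)-L\|\alpha_j-\alpha_{j-1}\|^2\\&\ge j\ell_j(\alpha)-L\|\alpha-\alpha_{j-1}\|^2+L\|\alpha-\alpha_j\|^2.\end{aligned}$$

Sum over $j$ and apply (2) to $\bar v=\sum_jjv_j/a_t$. The best point of $\bar v+V$ has error at most $Lm/(4a_t)\le Lm/(2t^2)$. It can be found from the stored outputs.

For (a), take $V=\{0\}$ and $L=C^2\sigma^2/m$.

For (b), let $k=2pt$ and let $V$ be spanned by $2k+1$ products $Z^\top\omega$ with independent standard Gaussian $\omega$. Finding $V$ and $Z\Pi$ takes at most $8t+2$ passes. By Theorem 10.6 of Halko et al. (2011), with $s_{k+1}$ the $(k+1)$-th singular value of $Z$,

$$\mathbb E\|Z(I-\Pi)\|\le2s_{k+1}+\frac{e\sqrt{2k+1}}{k+1}\|Z\|_F\le6Q\sqrt{m/k}.$$

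(If $2k+1>\min\{m,n\}$, the left side is zero.) Hence $L=144C^2Q^2/(mk)$ is valid with probability at least $1/2$. ∎

## 3. Simulating Summaries by Products

We first explain why summaries are harder to analyze than products, and then remove the difference. In this section algorithms act on a $d\times d$ *standard Gaussian* matrix, meaning one with independent $\mathcal N(0,1)$ entries.

After a product, the unknown part of such a matrix is a smaller standard Gaussian matrix. After a general summary it has no such form. One would like to reveal the few directions on which the summaries concentrate and ignore the rest. Exact arithmetic prevents this. A summary may be one entry plus a tiny multiple of another, so revealing the first entry also reveals the second. We use three modifications.

**Modification 1** A small independent Gaussian component of the input is set aside. It acts as noise on the summaries of the remainder, so tiny coefficients carry little information.

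**Modification 2** The left and right directions on which a batch of summaries concentrates are queried by products. A trace bound shows that there are few of them.

**Modification 3** The remaining information in the batch is erased by resampling the measured component. This restores an exactly Gaussian unknown block. The change is spread over many directions and is therefore small in spectral norm.

Querying a concentrated part and simulating the rest is reminiscent of query-to-communication lifting (Göös et al., 2017).

Algorithm 1 is the resulting simulator. It has parameters $\gamma\in(0,1)$ and $\theta>0$, and we write $\bar\gamma=\sqrt{1-\gamma^2}$. By Gram–Schmidt we may assume that all matrices requested by the summary algorithm, over all passes, are orthonormal. The simulator keeps orthogonal projectors $P,P'$, a matrix $K$, and a linear map $\mathcal T:\mathcal M\to\mathbb R^{d\times d}$ on the unknown block $\mathcal M=\{M:M=PMP'\}$.

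**Algorithm 1** Simulation of a summary algorithm by products with $G$

1. Set $P=P'=I$, $K=0$, $\mathcal T=\mathrm{id}$.
2. **for** each pass, with requested matrices $A_1,\dots,A_k$, **do** lines 3–8.
3. Put $\hat A_j=\bar\gamma\,\mathcal T^*A_j$. Let $E$ and $E'$ be spanned by the eigenvectors with eigenvalue above $\theta$ of $\sum_j\hat A_j\hat A_j^\top$ and $\sum_j\hat A_j^\top\hat A_j$, respectively.
4. Remove $E,E'$ from the ranges of $P,P'$ to get $P_+,P'_+$. Query $G^\top$ on a basis of $E$ and $G$ on a basis of $E'$. These products determine $S=PGP'-P_+GP'_+$.
5. Put $B_j=P_+\hat A_jP'_+$, $\ \mathcal BM=(\langle B_j,M\rangle)_{j\le k}$ and $\Gamma=\mathcal B\mathcal B^*+\gamma^2I$.
6. Draw independent $\eta\sim\mathcal N(0,\Gamma)$ and $\xi'\sim\mathcal N(0,I_k)$.
7. Answer request $j$ with $\bar\gamma\langle A_j,K\rangle+\langle\hat A_j,S\rangle+\eta_j$.
8. Set $K:=K+\mathcal T\big(S+\mathcal B^*\Gamma^{-1}(\eta-\gamma\xi')\big)$. Then set $P:=P_+$, $P':=P'_+$, and $\mathcal T:=\mathcal T(\mathrm{id}-\mathcal B^*\Gamma^{-1}\mathcal B)$ on the new block.
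9. Return the output of the summary algorithm.

**Theorem 1** *Consider an algorithm with $r$ passes and at most $s\ge1$ summaries in total. For every $q>0$ there are an algorithm with $r$ passes and at most $q$ products in total, and a random triple $(X,G,u)$, with the following properties. The pair $(X,u)$ is distributed as the input and output of the first algorithm on a standard Gaussian matrix. The pair $(G,u)$ is distributed in the same way for the second algorithm. Moreover,*

$$\mathbb E\|X-G\|\le7\sqrt d\,\Big(\frac{rs\log(2d)}{qd}\Big)^{1/4}.\tag{3}$$

We use three standard facts here and below.

- **(G1)** A $d\times d$ standard Gaussian $X$ has $\mathbb E\|X\|\le2\sqrt d$ and $\Pr(\|X\|>3\sqrt d)\le e^{-d/2}$ (Davidson & Szarek, 2001).
- **(G2)** A $k\times\nu$ standard Gaussian $\Lambda$ with $\nu\ge k+2$ has $\mathbb E(\Lambda\Lambda^\top)^{-1}=I/(\nu-k-1)$ (Muirhead, 1982).
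- **(G3)** For fixed symmetric $H,H_l$ and independent standard normal $g_l$, we have $\mathbb E\operatorname{tr}\exp(H+\sum_lg_lH_l)\le\operatorname{tr}\exp(H+\frac12\sum_lH_l^2)$ (Tropp, 2012, Corollary 3.3 and Lemma 4.3).

**Proof** Set $\theta=2s/q$ and $\gamma=(r\theta\log(2d)/d)^{1/4}$. If $\gamma\ge1$, the product algorithm can run the summary algorithm on its own independent matrix $X$, and (3) follows from (G1). Otherwise it uses Algorithm 1.

*Number of products.* Since $0\preceq\mathcal B^*\Gamma^{-1}\mathcal B\preceq\mathrm{id}$, the map $\mathcal T$ is always a contraction in Frobenius norm. Thus $\|\hat A_j\|_F\le1$, and both matrices in line 3 have trace at most $k$. A pass uses at most $2k/\theta$ products, so the total is at most $q$.

*Coupling.* Let $X=\bar\gamma N_0+\gamma\Xi$ with independent standard Gaussian $N_0,\Xi$. We run a second experiment that follows Algorithm 1 but constructs $S,\eta,\xi'$ from these matrices. The *history* consists of the seed of the summary algorithm and all triples $(S,\eta,\xi')$ so far. We maintain a matrix $N\in\mathcal M$, initially $N_0$, such that:

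- (i) $N_0=K+\mathcal TN$.
- (ii) Given the history, $N$ is standard Gaussian on $\mathcal M$. The component of $\Xi$ orthogonal to all earlier requests is standard Gaussian on its subspace and independent of $N$.

In a new pass, put

$$\bar N=P_+NP'_+,\qquad S=N-\bar N,\qquad \xi_j=\langle A_j,\Xi\rangle,\qquad\eta=\mathcal B\bar N+\gamma\xi.$$

Given the history, $S$, $\bar N$ and $\xi$ are independent standard Gaussians on their spaces by (ii). By (i),

$$\langle A_j,X\rangle=\bar\gamma\langle A_j,K\rangle+\langle\hat A_j,S\rangle+\eta_j.$$

So line 7 returns the true summaries of $X$.

Now let $\eta'=\Gamma^{1/2}\zeta$ with a fresh standard Gaussian $\zeta$, and define

$$N_+=\bar N-\mathcal B^*\Gamma^{-1}(\eta-\eta'),\qquad\xi'=\xi-\gamma\Gamma^{-1}(\eta-\eta').\tag{4}$$

To find their law, write $\Phi(M,z)=\mathcal BM+\gamma z$. Then $\Phi\Phi^*=\Gamma$, so $\Pi=\Phi^*\Gamma^{-1}\Phi$ is an orthogonal projector, and

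$$(N_+,\xi')=(\mathrm{id}-\Pi)(\bar N,\xi)+\Phi^*\Gamma^{-1}\eta'.$$

The two terms and $\eta=\Phi(\bar N,\xi)$ are mutually independent. The terms have covariances $\mathrm{id}-\Pi$ and $\Pi$. Hence, given the old history, $S,\eta,\xi',N_+$ and the unused component of $\Xi$ are independent. All are standard Gaussian except $\eta\sim\mathcal N(0,\Gamma)$. This proves (ii) for $N_+$.

Applying $\Phi$ to (4) gives $\eta'=\mathcal BN_++\gamma\xi'$. Therefore

$$N=S+\mathcal B^*\Gamma^{-1}(\eta-\gamma\xi')+(\mathrm{id}-\mathcal B^*\Gamma^{-1}\mathcal B)N_+,$$

so line 8 preserves (i).

Index these objects by the pass and define $G=S_1+\dots+S_r+N_r$. Given the past, $S_t$ is standard Gaussian on the orthogonal complement of $\mathcal M_t$ in $\mathcal M_{t-1}$. The pair $(\eta_t,\xi'_t)$ is conditionally independent of $S_t$ and has the law in line 6. Given the whole history, $N_r$ is standard Gaussian on $\mathcal M_r$. These are exactly the conditional laws that arise when Algorithm 1 explores a standard Gaussian matrix. Thus $(X,u)$ and $(G,u)$ have the claimed distributions.

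*Distance.* Summing (4) over the passes gives

$$N_0-G=\sum_{t=1}^r\mathcal B_t^*\Gamma_t^{-1}\eta_t-\sum_{t=1}^r\mathcal B_t^*\Gamma_t^{-1}\eta'_t.\tag{5}$$

The first sum is a martingale with respect to the history. The second is a martingale with respect to the filtration generated by the seed, $N_0$, $\Xi$ and $\zeta_1,\dots,\zeta_t$. In either case, an increment is conditionally of the form $\sum_lg_l\tilde B_l$, with independent standard normal $g_l$ and $\tilde B_l=\sum_j(\Gamma^{-1/2})_{jl}B_j$. Since $\Gamma^{-1}\preceq\gamma^{-2}I$,

$$\sum_l\tilde B_l\tilde B_l^\top\preceq\gamma^{-2}\sum_jB_jB_j^\top\preceq\gamma^{-2}P_+\Big(\sum_j\hat A_j\hat A_j^\top\Big)P_+\preceq\frac\theta{\gamma^2}I.$$

The same bound holds for $\sum_l\tilde B_l^\top\tilde B_l$.

Let $Y$ be either sum in (5). Apply (G3), one pass at a time, to the symmetric matrix $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. For all $\lambda>0$ this gives

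$$\mathbb Ee^{\lambda\|Y\|}\le2d\exp\big(\lambda^2r\theta/(2\gamma^2)\big).$$

By Jensen's inequality and the best choice of $\lambda$,

$$\mathbb E\|Y\|\le\sqrt{2r\theta\log(2d)}/\gamma=\gamma\sqrt{2d}.$$

Finally, $X-N_0$ has independent Gaussian entries of variance $2-2\bar\gamma\le2\gamma^2$, so $\mathbb E\|X-N_0\|\le2\gamma\sqrt{2d}$ by (G1). In total $\mathbb E\|X-G\|\le4\gamma\sqrt{2d}$, which implies (3). ∎

### 3.1. Limits of Parallel Products

It remains to bound what products can achieve. We ask for a vector $u$ whose first coordinate $u_1$ is large compared with $\|G^\top u\|$. The next lemma shows that the attainable ratio is controlled by the number of passes, even when the products cover a constant fraction of all directions.

**Lemma 1** *Let $d\ge8$ and $r\ge1$. Suppose an algorithm makes $r$ passes over a standard Gaussian $G$, uses at most $d/4$ products in total, and returns $u$. With probability at least $15/16$,*

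$$u_1\le23\sqrt{r/d}\;\|G^\top u\|.$$

The proof is in Appendix A. It starts from the fact that the unexplored block stays Gaussian, as in Simchowitz et al. (2018) and Braverman et al. (2020). The new ingredient is a potential that charges each pass equally, however many products it contains.

## 4. Lower Bounds for SVM Training

**Theorem 2** *There is an absolute constant $c\in(0,1/4]$ with the following property. Let $r\ge1$ and $d\ge r/c$ be integers, and let $m=6d$, $n=d+1$, $C=6$. Consider a randomized solver with at most $r$ passes that uses in total either*

*(a) at most $d/4$ products, or*

*(b) at most $cd^2/(r^5\log(2d))$ arbitrary summaries.*

*Then there is a training set with $Q^2\le10d$ and $\sigma\le3$ on which its output satisfies $F(w)-F^*>c/r^2$ with probability at least $2/3$.*

### 4.1. The Training Set

By Kashin's theorem (Kashin, 1977), there is an absolute constant $c_0\in(0,1]$ such that every $\mathbb R^d$ has two orthonormal bases whose vectors $f_1,\dots,f_{2d}$ satisfy

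$$\frac{c_0\|v\|}{\sqrt d}\le\frac1{2d}\sum_{i=1}^{2d}|\langle f_i,v\rangle|\le\frac{\|v\|}{\sqrt d}\qquad\text{for all }v.\tag{6}$$

Set

$$c_1=(c_0/368)^2,\qquad c=\tfrac14(c_1/224)^4,\qquad k=\lfloor c_1d/r\rfloor,\qquad\tau=8\sqrt{k/d}.$$

For $d\ge r/c$ we have $d\ge8$, $\ 2\le k<d$, $\ k\ge c_1d/(2r)$ and $\tau\le1$.

Draw a $d\times d$ standard Gaussian $X$, and let $e_1$ be the first coordinate vector of $\mathbb R^d$. For each $i=1,\dots,2d$, include the positive examples $(1,Xf_i)$ and $(1,-Xf_i)$ and the negative example $(1,-\tau e_1)$.

The matrix $Z$ is an affine function of $X$. A summary of $Z$ therefore costs one summary of $X$, and a product with $Z$ costs one product with $X$.

If $\|X\|\le3\sqrt d$, every example has squared norm at most $10d$. In that case a unit vector $w=(w_0,u)$ also satisfies

$$\tfrac1m\|Zw\|^2=\tfrac13\big(2w_0^2+2\|X^\top u\|^2/d+(w_0-\tau u_1)^2\big)\le\tfrac{20}3,$$

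so $\sigma=3$ is a valid bound.

Now write a general $w$ as $(1+t,u)$, and put $\psi(u)=\frac1{2d}\sum_i|\langle f_i,X^\top u\rangle|$. With $z_i=\langle f_i,X^\top u\rangle$, the three examples of index $i$ have total loss

$$-t+\max\{|t|,|z_i|\}+\max\{0,2+t-\tau u_1\}.$$

Using $2\max\{|t|,|z_i|\}\ge|t|+|z_i|$ and $\frac12(1+t)^2\ge\frac12+t$, we obtain

$$F(1+t,u)\ge\tfrac92+\tfrac12\|u\|^2+\psi(u)-2\tau u_1.\tag{7}$$

If $t=0$ and $\tau u_1\le2$, then

$$F(1,u)=\tfrac92+\tfrac12\|u\|^2+2\psi(u)-2\tau u_1.\tag{8}$$

### 4.2. Evaluation

**Proof of Theorem 2** We bound $F^*$ from above and the solver's objective from below.

*The optimum.* Regress the first row of $X$ on the next $d-k$ rows. Let $\beta$ be the least squares coefficients and put $u^\circ=(1,-\beta,0,\dots,0)$. The vector $X^\top u^\circ$ is the projection of the first row onto an independent $k$-dimensional subspace. Hence $\mathbb E\|X^\top u^\circ\|^2=k$. By (G2),

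$$\mathbb E\|u^\circ\|^2=1+\frac{d-k}{k-1}\le\frac{2d}k.$$

By Markov's inequality and (G1), each of the bounds

$$\|X^\top u^\circ\|^2\le16k,\qquad\|u^\circ\|^2\le32d/k,\qquad\|X\|\le3\sqrt d\tag{9}$$

fails with probability at most $1/16$.

When (9) holds, (6) gives $2\psi(u^\circ)\le\tau$. Take $a=\tau k/(32d)$, so that $\tau a=2k^2/d^2\le2$. By (8),

$$F^*\le F(1,au^\circ)\le\tfrac92+\frac{16a^2d}k-\tau a=\tfrac92-\frac{k^2}{d^2}.\tag{10}$$

*The solver.* Let $w=(1+t,u)$ be its output. In case (a), set $G=X$. In case (b), take $G$ from Theorem 1 with $q=d/4$. Then

$$\mathbb E\|X-G\|\le\frac{7(4c)^{1/4}\sqrt d}r=\frac{c_1\sqrt d}{32r}\le\frac k{16\sqrt d}.$$

In both cases $\|X-G\|\le k/\sqrt d$ with probability at least $15/16$, and Lemma 1 applies to $(G,u)$. So, with probability at least $14/16$,

$$u_1\le23\sqrt{\frac rd}\Big(\|X^\top u\|+\frac k{\sqrt d}\|u\|\Big).\tag{11}$$

Our choice of $k$ gives $46\tau\sqrt{r/d}=368\sqrt{kr}/d\le c_0/\sqrt d$. Hence (6) and (11) imply $2\tau u_1\le\psi(u)+(k/d)\|u\|$. By (7),

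$$F(w)\ge\tfrac92+\tfrac12\|u\|^2-\frac kd\|u\|\ge\tfrac92-\frac{k^2}{2d^2}.\tag{12}$$

With probability at least $11/16$, both (9) and (11) hold. The data then satisfy the required bounds, and (10) and (12) give

$$F(w)-F^*\ge\frac{k^2}{2d^2}\ge\frac{c_1^2}{8r^2}>\frac c{r^2}.$$

By averaging, some fixed $X$ with $\|X\|\le3\sqrt d$ makes the solver fail with probability at least $2/3$. ∎

In the following consequences, a solver must succeed with probability at least $1/2$ on every admissible input.

**Corollary 1 (arbitrary summaries)** *Fix $\delta\in(0,1/3]$. Let $n$ be large enough, $m=6(n-1)$, $C=6$, $\sigma=3$ and $n^{-\delta/2}\le\varepsilon\le c$. Among solvers with at most $(mn)^{1-\delta}$ summaries in total, the optimal number of passes for precision $\varepsilon$ is $\Theta(1/\sqrt\varepsilon)$. One product per pass attains it.*

**Proof** Take $r=\lfloor\sqrt{c/\varepsilon}\rfloor$. Then $r^5\le n^{5\delta/4}$ and $(mn)^{1-\delta}\le6n^{2-2\delta}$, so Theorem 2(b) applies for large $n$. Proposition 1(a) gives the upper bound. It uses $\mathcal O(n^{1+\delta/4})$ summaries, which is within the budget. ∎

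**Corollary 2 (parallel cutting planes)** *Let $1\le p\le c^2\kappa/720$. Over all problems with $C^2Q^2/\varepsilon\le\kappa$, the optimal number of passes with $p$ products per pass is $\Theta((\kappa/p)^{1/3})$.*

**Proof** Proposition 1(b) gives the upper bound. For the lower bound, take

$$r=\big\lfloor(c^2\kappa/(720p))^{1/3}\big\rfloor,\qquad d=\lceil pr/c\rceil,\qquad\varepsilon=c/r^2.$$

Then $pr\le d/4$ and $C^2Q^2/\varepsilon\le360dr^2/c\le\kappa$. By Theorem 2(a), $r$ passes do not suffice. ∎

**Corollary 3 (linear systems)** *Let $r,d$ be as in Theorem 2 and $k$ as in Section 4.1. For every algorithm that accesses $X$ within either budget of Theorem 2, there is an $X$ with the following properties. The matrix $H=XX^\top+(k^2/d)I$ has condition number $\mathcal O(r^2)$. With probability at least $2/3$, the output $u$ satisfies*

$$\|u-H^{-1}e_1\|_H^2\ge\tfrac58\|H^{-1}e_1\|_H^2.$$

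**Proof** Let $f(u)=\frac12u^\top Hu-u_1$. On the event (9), the condition number is at most $1+9d^2/k^2=\mathcal O(r^2)$. Also $\|u^\circ\|_H^2\le48k$, so $\min f\le-1/(96k)$. On the event (11), completing two squares gives $f(u)\ge-529r/d\ge-1/(256k)$. Thus $f(u)-\min f\ge\frac58(f(0)-\min f)$, which is the claimed inequality. Average over $X$ as before. ∎

Conjugate gradients achieve any fixed relative error on these systems in $\mathcal O(r)$ passes, so this bound is also tight.

## 5. Conclusions

We have determined the number of passes needed for SVM training in two models. With $p$ products per pass, the best possible saving is of order $p^{1/3}$. On data with bounded second moment, arbitrary linear summaries of subquadratic size save only a constant factor over one product per pass, in the range of Corollary 1. Theorem 1 does not depend on the SVM problem. It transfers any lower bound for products with a Gaussian matrix that is stable under small spectral perturbations.

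The results have two limits. First, the model excludes nonlinear summaries, and it charges $mn$ summaries for a sweep that processes every example separately, such as an epoch of stochastic gradient descent. We therefore claim no lower bound for general streaming algorithms. Second, the budget in Theorem 2(b) is smaller than that in Theorem 2(a) by a factor of order $r^5\log d$, when both are counted in numbers received. Removing this factor would extend the exponent $1/3$ of Corollary 2 to arbitrary summaries of the same size.

## A. Proof of Lemma 1

We construct a random vector $g$ with

$$u_1=\langle g,G^\top u\rangle,\qquad\mathbb E\|g\|^2\le33r/d.\tag{13}$$

The lemma then follows from the Cauchy–Schwarz and Markov inequalities, since $16\cdot33\le23^2$.

Split each pass into a *left step*, containing its products with $G^\top$, and a *right step*, containing its products with $G$. Add a final left step that queries $u$. There are at most $2r+1$ steps.

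We keep a growing $\sigma$-field $\mathcal H$ that contains the random seed and all answers so far. It determines matrices $U,V\in\mathbb R^{d\times\nu}$ with orthonormal columns, a matrix $L\in\mathbb R^{d\times\nu}$, and vectors $\rho\in\mathbb R^\nu$, $g\in\mathbb R^d$. They satisfy:

1. Given $\mathcal H$, the matrix $H=U^\top GV$ is standard Gaussian, and $G-UHV^\top$ is known.
2. $GL=UH$ and $e_1-Gg=U\rho$.
3. Past left queries are orthogonal to $U$, and past right queries are orthogonal to $V$.

Initially $U=V=L=I$, $\rho=e_1$ and $g=0$.

In a step, project the queries by $U^\top$ (left step) or $V^\top$ (right step). Let $E\in\mathbb R^{\nu\times k}$ be an orthonormal basis of their span, and $E_\perp$ an orthonormal basis of its complement. If $k=0$, nothing changes. Since there are at most $d/4+1$ queries and $d\ge8$, we always have

$$h:=\nu-k-1\ge d/2.$$

Within a step, expectations are conditional on $\mathcal H$, and $\Lambda^+$ denotes the pseudoinverse of $\Lambda$.

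**Left step** Let $\Lambda=E^\top H$, and let $J$ be an orthonormal basis of $\ker\Lambda$, chosen as a function of $\Lambda$. With $x=\Lambda^+E^\top\rho$, set

$$U'=UE_\perp,\quad V'=VJ,\quad L'=LJ,\quad g'=g+Lx,\quad\rho'=E_\perp^\top(\rho-Hx).$$

Add $\Lambda$ and $E_\perp^\top H(I-JJ^\top)$ to $\mathcal H$. These determine the new quantities, because $J^\top x=0$. The matrix $E_\perp^\top H$ is independent of $\Lambda$, so $H'=E_\perp^\top HJ$ remains standard Gaussian. Property 2 follows from $E^\top HJ=0$ and $E^\top(\rho-Hx)=0$. Property 3 holds by construction, and with property 1 it shows that the answers are known.

The law of $x$ is rotationally invariant, and $\mathbb E\|x\|^2=\|E^\top\rho\|^2/h$ by (G2). Hence $g'-g$ has mean zero, and

$$\mathbb E\|g'-g\|^2=\frac{\|L\|_F^2\|E^\top\rho\|^2}{\nu h},\qquad \mathbb E\|\rho'\|^2=\|E_\perp^\top\rho\|^2+\frac{h+1}h\|E^\top\rho\|^2.$$

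Also $\|L'\|_F\le\|L\|_F$ holds surely.

**Right step** Let $\Lambda=HE$, and let $J$ be an orthonormal basis of $\ker\Lambda^\top$, chosen as a function of $\Lambda$. Set

$$U'=UJ,\quad V'=VE_\perp,\quad L'=LE_\perp-LE\Lambda^+HE_\perp,\quad g'=g+LE\Lambda^+\rho,\quad\rho'=J^\top\rho.$$

Add $\Lambda$ and $(I-JJ^\top)HE_\perp$ to $\mathcal H$. These determine the new quantities, because $\Lambda^+J=0$. As before, $H'=J^\top HE_\perp$ remains standard Gaussian and property 3 holds. Property 2 follows from $I-\Lambda\Lambda^+=JJ^\top$.

By (G2), $\mathbb E\|LE\Lambda^+\|_F^2=\|LE\|_F^2/h$. The law of $\Lambda$ is invariant under left rotations, and $HE_\perp$ is independent of $\Lambda$. Hence $g'-g$ has mean zero, and

$$\mathbb E\|g'-g\|^2=\frac{\|LE\|_F^2\|\rho\|^2}{\nu h},\qquad \mathbb E\|L'\|_F^2=\|LE_\perp\|_F^2+\frac{h+1}h\|LE\|_F^2.$$

Also $\|\rho'\|\le\|\rho\|$ holds surely.

**Potential** Put $\Psi=\|L\|_F^2\|\rho\|^2$, which starts at $d$. In either kind of step, one factor of $\Psi$ cannot increase and the other grows in expectation by at most a factor $1+1/h$. Thus

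$$\mathbb E[\Psi'\mid\mathcal H]\le(1+2/d)\Psi,\qquad\mathbb E[\|g'-g\|^2\mid\mathcal H]\le4\Psi/d^2.$$

Let $j$ count the steps so far with $k\ge1$. Then $(1+2/d)^{-j}\Psi$ is a supermartingale and $j\le d/2$. So $\mathbb E\Psi\le ed$ at all times. The increments of $g$ are martingale differences, and therefore

$$\mathbb E\|g\|^2\le\frac{4e(2r+1)}d\le\frac{33r}d.$$

After the final step $U^\top u=0$. Property 2 gives $\langle u,e_1-Gg\rangle=0$, which proves (13). ∎
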